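# On sharp thresholds for forecasting an under-reported epidemic with an unknown transmission kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how early an outbreak can be forecast when its transmission model must be learned from the same daily case counts. The setting is the discrete-time stochastic Kermack–McKendrick epidemic in a closed population of size $N\to\infty$, with constant parameters and independent, undelayed reporting. The infectivity kernel is an unknown aperiodic element of a compact subset of $\ell^1$. Individual infectiousness may vary, subject to a minimum-phase condition. Suppose that one of three numbers is known: the population size, the reporting probability, or the variance of infectiousness. Then a regularized estimator recovers the kernel and the other two numbers from $n$ cases of a single major outbreak, provided $N^{2/3}\ll n\ll N$. It also predicts the entire future curve with error $o(N)$. If none of the three numbers is known, the same holds for $N^{4/5}\ll n\ll N$, under an explicit inequality on the admissible kernels. Both thresholds are sharp, already for geometric kernels and gamma distributed infectiousness. The kernel is learned from the random fluctuations of transmission. For a deterministic epidemic observed with independent Poisson errors, no exponent below one suffices.

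**Keywords:** epidemiology, parameter identification, regularization, under-reporting, branching processes

## 1. Introduction

### 1.1. Scope

A forecast is most valuable while few people have been infected. At that stage incidence is almost exactly exponential, and its growth rate does not determine the reproduction number unless the generation interval is known [18].

Smirnova and Bakushinsky [16] applied their predictor–corrector method to the unstable problem of estimating the final size from such data. They left two tasks open. One is to treat the reported fraction of cases as an unknown. The other is to learn the transmission model itself, for which they expected many outbreaks to be needed.

Both tasks raise a question about the information in the data. We answer it for a standard nonparametric class of epidemics: a vanishing fraction of one outbreak is enough, and we find the exact order of that fraction. The reason is that a case which occurs by chance goes on to infect others. The fluctuations around the trend therefore record the response of the epidemic to a random input.

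### 1.2. Forecasting problem

We use a stochastic form of the discrete-time Kermack–McKendrick model [8], with individual variation as in [11]. On day $0$ there are $S_0=N$ susceptible people and $I_0=i_0\ge1$ new cases. Every case receives an infectiousness factor $\nu\ge0$ with mean $1$ and variance $v$. It is reported on its day of infection with probability $\rho$. The factors are identically distributed, and all factors and reporting decisions are independent.

Let $J_t$ be the sum of the factors of the $I_t$ cases infected on day $t$, and let $d_t$ be the number of these cases that are reported. Given the past,

$$
I_t\sim{\rm Bin}\big(S_{t-1},\,1-e^{-\Lambda_t/N}\big),\qquad \Lambda_t=\sum_{j\ge1}a_jJ_{t-j},\qquad S_t=S_{t-1}-I_t. \tag{1.1}
$$

The sequence $a=(a_j)_{j\ge1}$, with $a_j\ge0$, is the transmission kernel. Counts vanish at negative times, $a_0=0$, and $*$ denotes convolution. Put

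$$
\theta=(a,\rho,v),\qquad A(z)=\sum_{j\ge1}a_jz^j,\qquad R=A(1),\qquad K=\rho N,\qquad \kappa=\frac{\rho}{1+v}.
$$

Thus $R$ is the basic reproduction number, and $a/R$ is the generation interval distribution. For $R>1$, define the daily growth factor $m>1$ by $A(1/m)=1$. Set $r=m^{-1/2}$ and $A_l=A(m^{-l})$. Let $\zeta(R)$ be the positive root of $\zeta=1-e^{-R\zeta}$.

The data are $d_0,\dots,d_T$. We wish to recover $\theta$ and $N$, and to predict the cumulative counts $Y_t=\sum_{s\le t}d_s$ for all $t>T$. The parameter $\theta$, the law of $\nu$ and $i_0$ are fixed, while

$$
N\to\infty,\qquad T=T_N\to\infty,\qquad m^T=o(N). \tag{1.2}
$$

Let $\tau=\lfloor T/3\rfloor$ and $\mathcal M=\{d_\tau>0\}$. This observable event represents a major outbreak. As shown below, its probability tends to the positive survival probability of the associated branching process, and $Y_T$ is of order $m^T$ on it.

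We say that $X_N\to0$ *on* $\mathcal M$ if $\mathbb P(\mathcal M,\ |X_N|>\epsilon)\to0$ for every $\epsilon>0$. A forecast of $Y_\infty$ is *consistent* if its relative error tends to zero on $\mathcal M$.

### 1.3. Proposed estimator

Primes denote trial values, and derived quantities such as $m'$ and $\kappa'$ carry the same mark as the parameter. The first part of our functional compares the autocovariances of the residuals

$$
x_t(a')=\frac{d_t-(a'*d)_t}{\sqrt{1+d_t}}
$$

with those predicted by the model. Let $\gamma_h(\theta)$ be the Fourier coefficients of

$$
\Gamma_\theta(\omega)=\rho+\rho v|A(r\omega)|^2+(1-\rho)|1-A(r\omega)|^2,\qquad|\omega|=1, \tag{1.3}
$$

and set

$$
\Phi(\theta')=\frac1\tau\max_{t\le\tau}x_t(a')^2+\sum_{h\ge0}2^{-h}\Big|\frac1\tau\sum_{t\le\tau}x_t(a')x_{t-h}(a')-\gamma_h(\theta')\Big|. \tag{1.4}
$$

The second part measures the error in the state equation at the observed state. Put $\Psi_1=0$ and, for $k=2,3$,

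$$
G_t(a',K')=Y_t-K'\big(1-e^{-(a'*Y)_t/K'}\big),\qquad
\Psi_k(a',K')=\frac{(K')^{k-1}}{Y_T^k}\max_{t\le T}|G_t(a',K')|. \tag{1.5}
$$

Let $(\hat\theta,\hat K)$ minimize, to within $1/T$, the functional

$$
\mathcal J_k(\theta',K')=\tau^{1/4}\Phi(\theta')+\Psi_k(a',K')-\kappa' \tag{1.6}
$$

over $\theta'$ in an admissible set $\Theta$ and $K'\ge2Y_T$. If $\rho$ or $v$ is known, it is fixed at its value. If $N$ is known, we impose $K'=\rho'N$. The estimate is arbitrary if $Y_T=0$ or the constraints cannot be met. The penalty $-\kappa'$ selects among models whose fluctuations have the same spectrum.

The forecast is

$$
\hat Y_t=Y_t\quad(t\le T),\qquad \hat Y_t=\hat K\big(1-e^{-(\hat a*\hat Y)_t/\hat K}\big)\quad(t>T). \tag{1.7}
$$

The procedure uses neither $i_0$ nor the form of the law of $\nu$.

### 1.4. Convergence results

**Condition A.** The true model has $1<R<\infty$, $0<\rho\le1$, $\mathbb E\nu^4<\infty$ and $\gcd\{j:a_j>0\}=1$.

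**Condition B.** The set $\Theta$ is a known compact subset of $\ell^1_+\times(0,1]\times[0,\infty)$. It contains $\theta$, and all its elements have $R'>1$.

For example, the kernels may range over all sequences that lie below a given summable sequence and have $R'\ge R_*>1$. No parametric form or smoothness is imposed.

**Condition C.** For every $\theta'\in\Theta$, the function $1+v'A'(z)$ has no zeros in $|z|<r'$.

This minimum-phase condition limits superspreading. It is automatic when $v'=0$. More generally, it holds when $v'\sqrt{R'}\le1$, because $A(r)^2\le A(1)A(1/m)=R$. By the Eneström–Kakeya theorem, it also holds for nonincreasing kernels with $v'a_1'\le1$.

**Condition D** (used only when none of $N,\rho,v$ is known). Every $\theta'\in\Theta$ satisfies

$$
(A_2'-A_3')(1+4A_2')\le2A_2'(1-A_3').
$$

This holds for all kernels with $A_2'\le1/2$ and for all geometric kernels with $R'\ge2$ (remark 2.9).

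Under conditions A–C and (1.2), we prove that

$$
\|\hat a-a\|_1+|\hat\rho-\rho|+|\hat v-v|+\Big|\frac{\hat K}K-1\Big|+\frac1N\sup_{t\ge0}|\hat Y_t-Y_t|\to0\quad\text{on }\mathcal M \tag{1.8}
$$

in the following two situations.

| Prior knowledge | Length of the record | Result |
|---|---|---|
| One of $N,\rho,v$ | $m^T/N^{2/3}\to\infty$ | Theorem 2.7 |
| None of $N,\rho,v$, with condition D | $m^T/N^{4/5}\to\infty$ | Theorem 2.8 |

The forecast in (1.8) is uniform in calendar time, so no time shift remains to be fitted. Theorem 3.3 shows that neither requirement on $T$ can be weakened, even within geometric kernels with gamma distributed factors.

If $N$ and one of $\rho,v$ are known, then any $T\to\infty$ suffices for $\theta$ and the final size (theorem 2.7). For a deterministic epidemic with independent Poisson errors, in contrast, $N^{1-\epsilon}$ cases do not suffice for any $\epsilon>0$, even with $N$ and $\rho$ known (theorem 3.4).

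### 1.5. Related work and outline of the paper

The closest result is that of Baek *et al* [1]. They identified an $N^{2/3}$ barrier for estimating $N$ by computing the Fisher information of parametric Markov SIR and Bass models with all events observed. The same scale limits the branching approximation of the Reed–Frost epidemic, as shown by Barbour and Utev [4]. We show that this scale is attained with an infinite-dimensional unknown kernel and thinned daily counts. To our knowledge, the threshold $N^{4/5}$ and the lower bound for known $N$ are also new. Castro *et al* [6] discuss the practical instability of early forecasts. Barbour and Reinert [3] prove that, for a given model, the epidemic curve is asymptotically deterministic up to a time shift.

White and Pagano [19] proposed to estimate $R$ and a finitely supported generation interval jointly from incidence. Janson [9] described the fluctuations of lattice branching processes, which depend on the zeros of $1-A$ in $|z|\le r$. We put no restriction on these zeros beyond aperiodicity. Fluctuations have been used for parametric inference in Bellman–Harris processes [13] and stationary Hawkes processes [7]. Our lower bounds follow the idea of Lockhart [12] that matching conditional means and variances can make branching processes inseparable.

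For stationary count models, Bracher and Held [5] found families with different reporting probabilities and the same second-order properties; see also [15]. A predictor–corrector scheme for estimating the reporting ratio in a compartmental model appears in [17].

As in [10, 16], our estimator does not solve the state equation. Its analysis uses the commutativity of convolutions, as does the cross-relation method of blind identification [20]. It also uses Jensen's formula, in the manner of Kolmogorov–Szegő prediction theory.

Section 2 proves the convergence theorems, section 3 proves the lower bounds, and section 4 discusses limitations.

## 2. Proofs of main results

### 2.1. Auxiliary lemmas

Lemmas 2.1–2.3 use only condition A and (1.2). The remaining lemmas of this section also use conditions B and C.

Write $Px=x-a*x$, $P_l=1-A_l$ and $e=Pd$. The generating function of a sequence $f$ is denoted by $f(z)$. Let $u_t$ be the coefficients of $1/(1-A(z))$. Induction and $A(1/m)=1$ give

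$$
0\le u_t\le m^t,\qquad \mathbb EI_t\le i_0m^t.
$$

Let $\mathcal Z$ be the finite set of zeros of $1-A$ in $|z|<r$. The zero $1/m$ is simple, and by aperiodicity all other zeros have larger modulus. Fix $m_1\in(\sqrt m,m)$ such that no other zero lies in $|z|\le1/m_1$. If $f_t=O((t+1)r^{-t})$, the residue theorem gives

$$
(u*f)_t=c_af(1/m)\,m^t+O(m_1^t),\qquad c_a=\Big(\sum_j ja_jm^{-j}\Big)^{-1}. \tag{2.1}
$$

The *branching process* is obtained by replacing the binomial law in (1.1) with ${\rm Poi}(\Lambda_t)$. Equivalently, a case with factor $\nu$ produces ${\rm Poi}(\nu a_j)$ cases $j$ days later, independently over $j$. It satisfies the same bound on $\mathbb EI_t$.

**Lemma 2.1.** *In the branching process, almost surely on survival,*

$$
e_t=O((t+1)r^{-t}),\qquad e(z_0)\ne0\ \ (z_0\in\mathcal Z),\qquad d_t=wm^t+O(m_1^t)
$$

*for a random $w>0$. Moreover, $\tau^{1/2}\Phi(\theta)$ is bounded in probability on survival.*

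**Proof.** Put $\xi_t=(\xi_t^1,\xi_t^2,\xi_t^3)=(I_t-\Lambda_t,\ J_t-I_t,\ d_t-\rho I_t)$. For $t\ge1$, given the past, this is a centered compound Poisson vector. Its covariance is $\Lambda_t\,{\rm diag}(1,v,\rho(1-\rho))$, and its fourth moment is at most $c(\Lambda_t+\Lambda_t^2)$. Hence

$$
\|J_t\|_{L^2}\le\sum_ja_j\|J_{t-j}\|_{L^2}+cm^{t/2}.
$$

Dividing by $m^t$ and using induction shows that $J_t$, $\Lambda_t$ and $I_t$ have $L^2$ norms $O(m^t)$. The vectors $\eta_t=r^t\xi_t$ therefore have bounded fourth moments, and $\eta_t=O(t+1)$ almost surely. From the definitions,

$$
(1-A)I=\xi^1+A\xi^2=:M,\qquad e=\rho M+(1-A)\xi^3. \tag{2.2}
$$

Thus $M(z)$ and $e(z)$ are analytic in $|z|<r$, and the bound on $e_t$ holds.

Fix $z_0\in\mathcal Z$, so that $e(z_0)=\rho M(z_0)$. For a process with one ancestor, $M(z_0)$ has mean $1$. It equals $0$ if the ancestor has no offspring. Its law is therefore nondegenerate, and all its atoms have mass at most some $p<1$.

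Split $I(z)$ into the contribution of generations before the $j$th, which is a polynomial, and those of the subtrees rooted in generation $j$. Multiply by $1-A$ and continue analytically to $z_0$. This gives

$$
M(z_0)=\sum_{x\text{ in generation }j}z_0^{t(x)}M^{(x)}(z_0).
$$

Here $t(x)$ is the infection day of $x$, and the $M^{(x)}$ are independent copies for one ancestor. Given the tree and infection days up to generation $j$, the probability that $M(z_0)=0$ is at most $p$ whenever that generation is nonempty. By Lévy's zero–one law, $M(z_0)\ne0$ almost surely on survival. Applying (2.1) to $d=u*e$ now gives the expansion of $d_t$ with $w>0$. It follows also that $\rho\Lambda_t=wm^t+O(m_1^t)$.

For $l\ge0$, the product $\eta_t^i\eta_{t-l}^j$ minus its conditional mean is a martingale difference with uniformly bounded variance. For $t\ge1$, the conditional mean vanishes unless $l=0$ and $i=j$. In that case it is the $i$th entry of $(w/\rho)(1,v,\rho(1-\rho))$, up to $O((m_1/m)^t)$.

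By (2.2), $r^te_t$ is a linear filter of $\eta$ with geometrically decreasing coefficients. Its three transfer functions are $\rho$, $\rho A(r\omega)$ and $1-A(r\omega)$. Expanding the products and summing, we obtain

$$
\sum_{t\le\tau}(r^te_t)(r^{t-h}e_{t-h})=\tau w\gamma_h(\theta)+O(1)+Z_{h,\tau},\qquad \mathbb E|Z_{h,\tau}|\le c\sqrt\tau.
$$

The constant $c$ and the random constant in $O(1)$ do not depend on $h$ or $\tau$. The fourth moments also give $\mathbb E\max_{t\le\tau}(r^te_t)^2\le c\sqrt\tau$.

Finally, on survival,

$$
\sqrt{(1+d_t)/(wm^t)}=1+O((m_1/m)^t), \tag{2.3}
$$

and the same is true of the reciprocal. Replacing $r^te_t/\sqrt w$ with $x_t(a)$ thus changes each sum of lagged products by at most a constant times the largest square. The bound on $\Phi(\theta)$ follows. ∎

We return to the epidemic (1.1) and write $g_t=G_t(a,K)$ for all $t$. Call an outcome *$B$-regular* if the following statements hold.

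- **(R1)** For some $w\in[1/B,B]$ and all $0\le t\le\tau$, one has $|d_t-wm^t|\le Bm_1^t$ and $|e_t|\le B(t+1)r^{-t}$.
- **(R2)** One has $\Phi(\theta)\le B\tau^{-1/2}$, and $|\sum_{t\le\tau}e_tz_0^t|\ge1/B$ for every $z_0\in\mathcal Z$.
- **(R3)** One has $|g_t|\le B(t+1)r^{-t}$ for all $t\ge0$, $\max_{t\le T}|g_t|\le Bm^{T/2}$, and $|g_\infty|\le B\sqrt N$.

**Lemma 2.2.** *The probability of $\mathcal M$ tends to the survival probability of the branching process, and*

$$
\lim_{B\to\infty}\limsup_{N\to\infty}\mathbb P(\mathcal M,\ \text{the outcome is not $B$-regular})=0.
$$

**Proof.** Let $C_t=\sum_{s\le t}I_s$, $V_t=\sum_{s\le t}J_s$ and $\mu_t=S_{t-1}(1-e^{-\Lambda_t/N})$. The total variation distance between ${\rm Bin}(n,p)$ and ${\rm Poi}(np)$ is at most $p$ [2]. Also,

$$
0\le\Lambda_t-\mu_t\le\Lambda_t(C_{t-1}+\Lambda_t)/N. \tag{2.4}
$$

Couple the epidemic with the branching process day by day. By the second moment bounds in lemma 2.1, the two differ by day $\tau$ with probability $O(m^{2\tau}/N)=o(1)$. On extinction, $d_t=0$ for all large $t$. Lemma 2.1 therefore gives the first assertion, as well as (R1) and (R2).

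For (R3), put $\Delta_t=Ne^{-(a*V)_t/N}-S_t$. Then $\Delta_0=0$ and

$$
\Delta_t=e^{-\Lambda_t/N}\Delta_{t-1}+(I_t-\mu_t),
$$

so $\mathbb E\Delta_t^2\le\mathbb EC_t$. The martingales $V_t-C_t$ and $Y_t-\rho C_t$ have second moments $v\,\mathbb EC_t$ and $\rho(1-\rho)\mathbb EC_t$. Since $C_t=i_0+N-S_t$,

$$
|g_t|\le i_0+|\Delta_t|+|Y_t-\rho C_t|+(a*|Y-\rho V|)_t.
$$

Hence $\mathbb Eg_t^2\le c\min(m^t,N)$. Markov's inequality, summation over $t$ and Fatou's lemma give (R3). ∎

By lemma 2.2, convergence on $\mathcal M$ follows from convergence along every sequence of $B$-regular outcomes, for every fixed $B$. We fix such a sequence for the rest of section 2. The arguments are now deterministic, constants may depend on $B$, and we may pass to subsequences freely.

**Lemma 2.3.** *There are numbers $W=W_N$, bounded above and bounded away from zero for large $N$, such that*

$$
Y_t=Wm^t+O(m_1^t+m^{2t}/N),\qquad t\in\mathbb Z. \tag{2.5}
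$$

*Put $n=Wm^T$ and $t_*=\lfloor\log_mN\rfloor$. Then:*

*(a) $Y_\infty/K\to\zeta(R)$. Along a subsequence, $Y_{t_*+j}/K\to\phi_j$ for all $j\in\mathbb Z$, where $\phi_j\uparrow\zeta(R)$ as $j\to\infty$.*

*(b) If $m^T/N^{4/5}\to\infty$, there is a fixed finite sequence $\Pi$ with $\Pi(m^{-3})=1$ such that, uniformly in $t\le T$,*

$$
(\Pi*Y^2)_t=-\frac{n^3m^{3(t-T)}}{KP_2}+o(n^3/N). \tag{2.6}
$$

*Powers of sequences are taken termwise.*

**Proof.** Let $\chi(x)=x-1+e^{-x}$, so that $0\le\chi(x)\le x^2/2$ for $x\ge0$. The definition of $g$ gives

$$
Y=Z-u*\big[K\chi((a*Y)/K)\big],\qquad Z=u*g. \tag{2.7}
$$

By (R3) and (2.1), $Z_t=Wm^t+O(m_1^t)$ with $W=O(1)$. Thus $0\le Y_t\le Z_t=O(m^t)$, and the convolution subtracted in (2.7) is $O(m^{2t}/N)$. This proves (2.5), which is trivial for $t<0$. Comparing with (R1) at $t=\tau$ gives $W=wm/(m-1)+o(1)$.

(a) By (R3), $Y_\infty/K$ is bounded and its limit points solve $\zeta=1-e^{-R\zeta}$. A diagonal argument gives limits $\phi_j$. They are nondecreasing, and dominated convergence gives $\phi=1-e^{-a*\phi}$. By (2.5), $\phi_j\ge cm^j-c'm^{2j}>0$ for very negative $j$. Hence $\phi_j\uparrow\zeta(R)$, which also excludes $0$ as a limit point of $Y_\infty/K$.

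(b) Apply the residue theorem to $g(z)/(1-A(z))$ on a circle of radius slightly larger than $m^{-3/4}$. This gives

$$
Z_t=E_t+O(m^{3t/4})\quad(t\ge0),\qquad E_t=\sum_ip_i(t)z_i^{-t}.
$$

Here the $z_i$ are the zeros in $|z|\le m^{-3/4}$, with multiplicities $k_i$. Each polynomial $p_i$ has degree less than $k_i$ and bounded coefficients. For $t<0$ we have $E_t=O(1)$.

By (2.5), for all integers $t\le T$,

$$
K\chi((a*Y)_t/K)=\frac{W^2m^{2t}}{2K}+O\big((mm_1)^t/N+m^{3t}/N^2\big).
$$

Insert this in (2.7), and use $\sum_ju_jm^{-2j}=1/P_2$ and $n^{3/4}=o(n^2/N)$. Uniformly in $t\le T$, we get

$$
Y_t=E_t-\frac{n^2m^{2(t-T)}}{2KP_2}+o(n^2/N),\qquad E_t=nm^{t-T}+o(n).
$$

Therefore $Y_t^2=E_t^2-n^3m^{3(t-T)}/(KP_2)+o(n^3/N)$. Convolution with the coefficients of

$$
\prod_{i,j}\big(1-z/(z_iz_j)\big)^{k_i+k_j}
$$

annihilates $E^2$. This polynomial does not vanish at $m^{-3}$, because $|z_iz_j|\ge m^{-2}$. Normalizing it gives $\Pi$. ∎

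The next lemma identifies what the fluctuations determine.

**Lemma 2.4.** *Suppose that $\hat\theta\in\Theta$ converges to $\tilde\theta$, that $\Phi(\hat\theta)\to0$, and that $\tilde\kappa\ge\kappa$. Then*

$$
\tilde m=m,\qquad\tilde\kappa=\kappa,\qquad\frac{\tilde\rho\tilde A}{1-\tilde A}=\frac{\rho A}{1-A}=:H. \tag{2.8}
$$

**Proof.** Put $\hat e=\hat Pd=d-\hat a*d$. Convolutions commute, so

$$
P\hat e=\hat Pe. \tag{2.9}
$$

*Zeros.* Let $e^\tau(z)$ and $\hat e^\tau(z)$ be the generating polynomials truncated at degree $\tau$. By (1.4) and (R1), $\hat e_t=O(\sqrt\tau\,r^{-t})$ for $t\le\tau$. By (2.9), the coefficients of

$$
(1-A)\hat e^\tau-(1-\hat A)e^\tau
$$

vanish up to degree $\tau$. The remaining coefficients are $O(\tau r^{-\tau})$. This function therefore tends to zero locally uniformly in $|z|<r$.

By (R1) and (R2), a subsequence of $e^\tau$ converges locally uniformly to a function $e^\infty$ that has no zeros in $\mathcal Z$. Thus $(1-A)\hat e^\tau\to(1-\tilde A)e^\infty$, together with all derivatives. Every $z_0\in\mathcal Z$ is consequently a zero of $1-\tilde A$, with at least its multiplicity for $1-A$. In particular, $\tilde m=m$ and $\tilde r=r$.

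*Spectra.* Set $f_t=r^te_t/\sqrt w$ and $\hat f_t=r^t\hat e_t/\sqrt w$. Estimate (2.3) holds for $t\le\tau$ by (R1). Hence $\max_{t\le\tau}(f_t^2+\hat f_t^2)=o(\tau)$, and the empirical autocovariances of $f$ and $\hat f$ tend to $\gamma_h(\theta)$ and $\gamma_h(\tilde\theta)$.

Let $b$ and $\hat b$ be the coefficient sequences of $1-A(r\omega)$ and $1-\hat A(r\omega)$. Both are $O(r^j)$, and (2.9) reads $b*\hat f=\hat b*f$. For $h\ge0$,

$$
\frac1\tau\sum_{t\le\tau}(b*\hat f)_t(b*\hat f)_{t-h}=\sum_{j,l\ge0}b_jb_l\,\frac1\tau\sum_{t\le\tau}\hat f_{t-j}\hat f_{t-h-l}.
$$

The inner averages are uniformly bounded. Each differs from an empirical autocovariance by at most $j$ terms of size $o(1)$. By dominated convergence, the left side tends to the $h$th Fourier coefficient of $|1-A(r\omega)|^2\Gamma_{\tilde\theta}$. The same argument for $\hat b*f$ gives

$$
|1-A(r\omega)|^2\,\Gamma_{\tilde\theta}(\omega)=|1-\tilde A(r\omega)|^2\,\Gamma_\theta(\omega). \tag{2.10}
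$$

*Identification.* Put $F=(1+vA)/(1-A)$. The identity

$$
(1+v)(1+v|A|^2)=|1+vA|^2+v|1-A|^2
$$

shows that $\Gamma_\theta/|1-A|^2=1-\kappa+\kappa|F|^2$. With $s=\kappa/\tilde\kappa\in(0,1]$, equation (2.10) becomes

$$
|\tilde F|^2=1-s+s|F|^2
$$

almost everywhere on $|z|=r$. Concavity of the logarithm gives $\log|\tilde F|\ge s\log|F|$ there.

By condition C, $F$ has no zeros in $|z|<r$. Its poles there are the zeros of $1-A$, and $F(0)=1$. By Jensen's formula, the mean of $\log|F|$ over the circle is $-\mathcal P$, where

$$
\mathcal P=\sum_{z_0\in\mathcal Z}\log(r/|z_0|)\ge\tfrac12\log m>0
$$

and multiplicities are counted. Zeros or poles on the circle do not affect this formula. The same applies to $\tilde F$, and the first step gives $\tilde{\mathcal P}\ge\mathcal P$. Thus

$$
-\mathcal P\ge-\tilde{\mathcal P}\ge-s\mathcal P,
$$

which forces $s=1$ and $\tilde{\mathcal P}=\mathcal P$.

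The two functions therefore have the same poles in the disc and the same modulus on its boundary. The quotient $\tilde F/F$ has no zeros or poles in the closed disc, has modulus $1$ on the boundary, and equals $1$ at the origin. So $\tilde F=F$. Since $H=\kappa(F-1)$, we obtain (2.8). ∎

The trend supplies further relations. For $k\in\{2,3\}$, consider the assumption

$$
m^T/N^{(2k-2)/(2k-1)}\to\infty. \tag{2.11}
$$

By (R3) and (2.5), it implies $\Psi_k(a,K)\to0$.

**Lemma 2.5.** *Assume (2.11), $\hat a\to\tilde a$ in $\ell^1$, $\tilde m=m$, $\hat K\ge2Y_T$ and $\Psi_k(\hat a,\hat K)\to0$. Then*

$$
K/\hat K\to\tilde P_2/P_2. \tag{2.12}
$$

*If $k=3$, then also*

$$
P_2(3-2P_2)/P_3=\tilde P_2(3-2\tilde P_2)/\tilde P_3. \tag{2.13}
$$

**Proof.** All estimates below are uniform in $t\le T$. Let

$$
\psi(y)=-\log(1-y)-y=\sum_{l\ge2}y^l/l.
$$

Since $Y_t/\hat K\le1/2$, we can take logarithms in (1.5) to obtain

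$$
-PY=K\psi(Y/K)+o(n^k/K^{k-1}),\qquad-\hat PY=\hat K\psi(Y/\hat K)+o(n^k/\hat K^{k-1}). \tag{2.14}
$$

Apply $\hat P$ to the first equation and $P$ to the second. Then

$$
\hat P[K\psi(Y/K)]=P[\hat K\psi(Y/\hat K)]+o(n^k/K^{k-1}+n^k/\hat K^{k-1}). \tag{2.15}
$$

At $t=T$, the left side is $O(n^2/K)$. We have $\psi(cy)\le c^2\psi(y)$ for $0\le c\le1$, and $Y_t=nm^{t-T}+o(n)$. The first term on the right is therefore at least

$$
\Big(1-\sum_ja_j(Y_{T-j}/Y_T)^2\Big)\hat K\psi(Y_T/\hat K)\ge(P_2-o(1))\frac{n^2}{2\hat K}.
$$

Hence $\sigma=K/\hat K$ is bounded. Multiplying (2.15) by $2K$ and expanding $\psi$ gives

$$
\hat P\Big[Y^2+\frac{2Y^3}{3K}\Big]=P\Big[\sigma Y^2+\frac{2\sigma^2Y^3}{3K}\Big]+o(n^k/K^{k-2}). \tag{2.16}
$$

Evaluate at $T$ and divide by $n^2$. The result is $\tilde P_2=\sigma P_2+o(1)$, which is (2.12).

If $k=3$, convolve (2.16) with $\Pi$, evaluate at $T$, and divide by $n^3/K$. By (2.6),

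$$
\tilde P_3\Big(\frac23-\frac1{P_2}\Big)=P_3\Big(\frac{2\sigma^2}3-\frac\sigma{P_2}\Big)+o(1).
$$

Substituting the limit of $\sigma$ gives (2.13). ∎

The time from day $T$ to the peak diverges, so consistency of the parameters does not by itself control the forecast. The last lemma supplies the required stability.

**Lemma 2.6.** *Under the assumptions of lemma 2.5, suppose that $\tilde a=a$. Then $\hat K/K\to1$ and $\sup_t|\hat Y_t-Y_t|=o(N)$.*

**Proof.** The first claim is (2.12). Put $\epsilon_N=\|\hat a-a\|_1$ and $\delta_N=|\hat A(1/m)-1|$. By (2.5),

$$
((\hat a-a)*Y)_t=Wm^t(\hat A(1/m)-1)+O\big(\epsilon_N(m_1^t+m^{2t}/N)\big). \tag{2.17}
$$

At $t=T$, the left side is $O(n^2/N)$ by (2.14). Hence $\delta_N=O(n/N+(m_1/m)^T)$. The difference $t_*-T$ is both $O(\log(N/n))$ and $O(T)$. Thus $\delta_N(t_*+j-T)\to0$ for each fixed $j$.

Let $y=Y/K$, $\hat y=\hat Y/\hat K$ and $D_t=\max_{s\le t}Km^{-s}|\hat y_s-y_s|$. Then $D_T\to0$. The function $1-e^{-x}$ is $1$-Lipschitz on $x\ge0$. So (1.7), (2.17) and (R3) give, for $t>T$,

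$$
D_t\le(1+\delta_N)D_{t-1}+O\big(\delta_N+(m_1/m)^t+\epsilon_Nm^t/N\big).
$$

Summing shows that $D_{t_*+j}\to0$. Therefore $\hat y_t-y_t\to0$ uniformly in $t\le t_*+j$, for every fixed $j$.

It remains to treat later times. Induction gives $\hat y_t\le\zeta(\hat R)$ for all $t$. Fix $0<\zeta_1<\zeta(R)$, and choose $l$ such that

$$
1-\exp\Big(-\zeta_1\sum_{i\le l}a_i\Big)>\zeta_1.
$$

The same inequality holds for $\hat a$ when $N$ is large. By lemma 2.3(a) and the preceding paragraph, there is a fixed $j$ such that $y$ and $\hat y$ both exceed $\zeta_1$ on the $l$ days ending at $t_*+j$. They then stay above $\zeta_1$, by monotonicity for $y$ and by (1.7) for $\hat y$. Both are at most $\zeta(R)+o(1)$. Letting $\zeta_1\uparrow\zeta(R)$ completes the proof. ∎

### 2.2. Convergence analysis with one known parameter

Let $k=1$, or let $k\in\{2,3\}$ and assume (2.11). The true pair $(\theta,K)$ is admissible for large $N$, and (R2) gives $\mathcal J_k(\theta,K)=-\kappa+o(1)$. By the definition of the estimator,

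$$
0\le\tau^{1/4}\Phi(\hat\theta)+\Psi_k(\hat a,\hat K)\le\hat\kappa-\kappa+o(1). \tag{2.18}
$$

Use condition B to pass to a subsequence with $\hat\theta\to\tilde\theta$. Inequality (2.18) shows that $\Phi(\hat\theta)\to0$ and $\tilde\kappa\ge\kappa$, so lemma 2.4 applies. It gives $\tilde\kappa=\kappa$. Returning to (2.18), we see that $\Psi_k(\hat a,\hat K)\to0$.

By (2.8), the limit lies in the one-parameter family

$$
\tilde A=\frac H{\tilde\rho+H},\qquad1+\tilde v=\frac{\tilde\rho}\kappa. \tag{2.19}
$$

If $\rho$ or $v$ is known, this already gives $\tilde\theta=\theta$.

Suppose that $N$ is known and $k=2$. Put $h_l=H(m^{-l})>0$ for $l\ge2$. Then $\tilde P_l=\tilde\rho/(\tilde\rho+h_l)$ and $K/\hat K\to\rho/\tilde\rho$. Relation (2.12) becomes

$$
\frac{\tilde\rho^2}{\tilde\rho+h_2}=\frac{\rho^2}{\rho+h_2}.
$$

The left side is strictly increasing in $\tilde\rho$, so again $\tilde\theta=\theta$. Together with lemmas 2.2, 2.3(a) and 2.6, this proves the first theorem.

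**Theorem 2.7.** *Assume conditions A–C and (1.2).*

*(a) If $N$ and at least one of $\rho,v$ are known, then the estimator (1.6) with $k=1$ satisfies $\hat\theta\to\theta$ on $\mathcal M$, and $\hat K\zeta(\hat R)$ is a consistent forecast of $Y_\infty$.*

*(b) If at least one of $N,\rho,v$ is known and $m^T/N^{2/3}\to\infty$, then the estimator (1.6) with $k=2$ and the forecast (1.7) satisfy (1.8).*

### 2.3. Convergence analysis with no known parameter

Now take $k=3$. The derivation of (2.19) is unchanged, and (2.13) is available. Put

$$
\alpha=1-h_3/h_2\in(0,1).
$$

This number depends only on $H$ and $m$, so it is the same for $\theta$ and $\tilde\theta$. Since $P_2/P_3=(\rho+h_3)/(\rho+h_2)=1-\alpha A_2$, relation (2.13) reads

$$
(1-\alpha A_2)(1+2A_2)=(1-\alpha\tilde A_2)(1+2\tilde A_2). \tag{2.20}
$$

The parabola $s\mapsto(1-\alpha s)(1+2s)$ is strictly increasing on the half-line $\alpha(1+4s)\le2$. We have $\alpha A_2=(A_2-A_3)/(1-A_3)$, and likewise for $\tilde A$. Condition D therefore says that both $A_2$ and $\tilde A_2$ lie on this half-line. Hence $\tilde A_2=A_2$, and (2.19) gives $\tilde\theta=\theta$. Lemmas 2.2 and 2.6 now yield the second theorem.

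**Theorem 2.8.** *Assume conditions A–D and (1.2), and let $a$, $N$, $\rho$ and $v$ all be unknown. If $m^T/N^{4/5}\to\infty$, then the estimator (1.6) with $k=3$ and the forecast (1.7) satisfy (1.8). In particular, $\hat K/\hat\rho$ estimates $N$ with vanishing relative error on $\mathcal M$.*

**Remark 2.9.** The Cauchy–Schwarz inequality and $A_1=1$ give $A_3\ge A_2^2$, and so $\alpha\le1/(1+A_2)$. The inequality in condition D thus holds whenever $A_2\le1/2$. For a geometric kernel with $R\ge2$, one has $\alpha=m/(m+1)$ and $A_2\le2/(m+2)$. The inequality then follows from $(m-2)^2\ge0$. Without condition D, equation (2.20) still leaves at most two possible limits of $\hat\theta$.

## 3. Lower bounds for epidemic forecasting

### 3.1. Sharpness of the two thresholds

A *geometric model* has gamma distributed factors with $v>0$ and the kernel of the discrete-time SIR equations,

$$
a_j=\beta q^{j-1},\qquad0<q<1,\qquad m=q+\beta>1.
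$$

For such a model,

$$
\Lambda_{t+1}=q\Lambda_t+\beta J_t,\qquad R=\frac{m-q}{1-q},\qquad H(z)=\frac{\rho\beta z}{1-mz}.
$$

The family (2.19) corresponds to fixing $m$, $\rho\beta$ and $\kappa$. We show that its members cannot be separated too early by any procedure.

**Lemma 3.1.** *Let $I\sim{\rm Poi}(\mu)$ cases have gamma factors with $v>0$. Let $J$ be the sum of their factors and $d$ the number reported. Let $U$ be independent and uniform on $(-\frac12,\frac12)$. Then $(d+U,J)$ is within total variation distance $c\mu^{-1/2}$, where $c=c(\rho,v)$, of the normal law with mean $(\rho\mu,\mu)$ and covariance*

$$
\rho\mu\begin{pmatrix}1&1\\1&1/\kappa\end{pmatrix}.
$$

**Proof.** We use two classical local limit estimates (see [14, chapter VII]). Both ${\rm Poi}(\mu)+U$ and the gamma law with shape $\mu$ and unit scale are within $c\mu^{-1/2}$ of $\mathcal N(\mu,\mu)$ in total variation.

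The variables $d$ and $I-d$ are independent and Poisson. Add an independent uniform variable to each, omitting the second if $\rho=1$. Call the sum of the results $I^*$, so that $|I^*-I|\le1$. Given these variables, $J$ is gamma with mean $I$ and variance $vI$. On $\{I\ge\mu/2\}$, its law is within

$$
c(\mu^{-1/2}+|I-\mu|/\mu)
$$

of $\mathcal N(I^*,v\mu)$. The expectation of this bound and the probability of $I<\mu/2$ are both $O(\mu^{-1/2})$. Finally, replace the smoothed Poisson variables with normal ones. The resulting law is the one stated. ∎

**Lemma 3.2.** *Let two geometric models have the same $i_0$, $m$, $\rho\beta$ and $\kappa$, and population sizes $N$ and $N'\asymp N$. Suppose that $T\to\infty$ and*

$$
\frac{m^{5T/2}}{N^2}+m^{3T/2}\,\Xi=O(1),\qquad\text{where}\quad\Xi=\Big|\frac{m^2-q}K-\frac{m^2-q'}{K'}\Big|. \tag{3.1}
$$

*Then the epidemics can be coupled so that, with probability bounded away from zero for large $N$, $\mathcal M$ occurs and $d_t=d'_t$ for all $t\le T$.*

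**Proof.** Fix a large constant $L$. Call day $0$ *good* if $J_0\in[L,2L]$. Call day $t\ge1$ good if $|I_t-\mu_t|$, $|J_t-\mu_t|$ and $|d_t-\rho\mu_t|$ are all at most $(Lm^t)^{3/5}$. Below, constants denoted by $c$ do not depend on $L$, while those in $O(\cdot)$ may.

Suppose that all days before day $t\le T$ are good. Sum the recursion $\Lambda_{s+1}=m\Lambda_s+\beta(J_s-\Lambda_s)$, first using $\mu_s\le\Lambda_s$ and then (2.4). For $L$ large and then $N$ large, this gives

$$
\tfrac12\beta Lm^{t-1}\le\Lambda_t\le3\beta Lm^{t-1}.
$$

Put $\varepsilon_t=m^{3t/5}+m^{2t}/N$. For $s<t$ we have $\Lambda_{s+1}=m\Lambda_s+O(\varepsilon_s)$ and $I_s=\Lambda_s+O(\varepsilon_s)$. Telescoping gives $N-S_{t-1}=\Lambda_t/(m-1)+O(\varepsilon_t)$. Hence, with $\lambda_t=\rho\Lambda_t$ and $b=\frac1{m-1}+\frac12$,

$$
\rho\mu_t=\lambda_t-b\lambda_t^2/K+O(m^t\varepsilon_t/N).
$$

Introduce the corrected state $X_t=\lambda_t-bm^2\lambda_{t-1}^2/K$. Then

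$$
X_{t+1}=q\lambda_t-bm^2\lambda_t^2/K+\rho\beta J_t.
$$

The preceding estimates show that the conditional means of $d_t$ and $X_{t+1}$ are

$$
X_t+O(m^t\varepsilon_t/N)\qquad\text{and}\qquad mX_t-\frac{b(m^2-q)}KX_t^2+O(m^t\varepsilon_t/N). \tag{3.2}
$$

By [2] and lemma 3.1, the conditional law of $(d_t+U,X_{t+1})$ is within $c(Lm^t)^{-1/2}+O(m^t/N)$ of a normal law with these means. Its covariance is $\rho\mu_t$ times a positive definite matrix that depends only on $\rho\beta$ and $\kappa$.

We now couple the two epidemics. Gamma densities are positive. So, with a positive probability independent of $N$, we can arrange $d_0=d'_0$ and $J_0=J'_0\in[L,2L]$. This gives $X_1=X'_1$.

As long as all earlier days are good and $X_t=X'_t$, couple $(d_t,X_{t+1})$ and $(d'_t,X'_{t+1})$ maximally. By (3.2), the two normal covariances differ by a factor $1+O(m^t/N)$. The means differ by at most

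$$
\varrho_t=O\big(m^{11t/10}/N+m^{5t/2}/N^2+m^{3t/2}\,\Xi\big)
$$

standard deviations. By (3.1), $\sum_{t\le T}\varrho_t=O(1)$ and $\sum_{t\le T/2}\varrho_t=o(1)$. Two normal laws with equal covariances and this bounded separation have overlap at least $e^{-C\varrho_t}$, for a constant $C$. By Chebyshev's inequality, day $t$ fails to be good with probability at most $c(Lm^t)^{-1/5}$.

Let $p_t$ be the probability that days $1,\dots,t$ are matched and good in both epidemics, given success on day $0$. We have shown that $p_0=1$ and

$$
p_t\ge e^{-C\varrho_t}p_{t-1}-\delta_t,\qquad\delta_t=c(Lm^t)^{-1/5}+O(m^t/N).
$$

Choose $L$ so that $\sum_{t\le T}\delta_t\le1/2$ for large $N$. Then $p_{\lfloor T/2\rfloor}\ge1/2-o(1)$. Since $\sum_{T/2<t\le T}\delta_t=o(1)$ and $\sum_{t\le T}\varrho_t=O(1)$, we get $\liminf p_T>0$. Finally, $d_\tau>0$ when day $\tau$ and all earlier days are good. ∎

On the event given by lemma 3.2, any forecast takes the same value for both epidemics. By lemmas 2.2 and 2.3(a), it cannot be consistent for both if $K'\zeta(R')/(K\zeta(R))$ has a limit other than $1$. We apply this observation three times.

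First, take $\theta'=\theta$ and $N'=2N$. Then $\Xi=O(1/N)$, so (3.1) holds when $m^T=O(N^{2/3})$. The ratio of final sizes tends to $2$.

Second, take $\rho'$ slightly smaller than $\rho$, and put

$$
\beta'=\rho\beta/\rho',\qquad q'=m-\beta',\qquad v'=\rho'/\kappa-1. \tag{3.3}
$$

This is a geometric model with $R'<R$. For $N'=N$, condition (3.1) again holds when $m^T=O(N^{2/3})$, and $\rho'\zeta(R')<\rho\zeta(R)$.

Third, keep (3.3), and let $N'$ be the integer nearest to

$$
\frac{\rho N(m^2-q')}{\rho'(m^2-q)}.
$$

Then $\Xi=O(N^{-2})$, so (3.1) holds when $m^T=O(N^{4/5})$. The ratio of final sizes tends to $f(q')/f(q)$, where

$$
f(q)=(m^2-q)\,\zeta\Big(\frac{m-q}{1-q}\Big).
$$

This function is analytic on $(0,1)$ and tends to $m^2-1$ as $q\to1$. If it were constant, then $1-\zeta(R)=(1-q)/(m^2-q)$ would be of order $1/R$ as $q\to1$. But $1-\zeta(R)=e^{-R\zeta(R)}$ is exponentially small in $R$. Hence $f(q')\ne f(q)$ for all $q'\ne q$ close enough to $q$. We have proved the following.

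**Theorem 3.3.** *Let $\theta$ be a geometric model, and assume (1.2). In each case below, there are a geometric model $\theta'$, arbitrarily close to $\theta$, and sizes $N'\asymp N$ such that no forecast of $Y_\infty$ from $d_0,\dots,d_T$ is consistent for both $(\theta,N)$ and $(\theta',N')$:*

*(a) $m^T=O(N^{2/3})$, with $\theta'=\theta$;*

*(b) $m^T=O(N^{2/3})$, with $N'=N$;*

*(c) $m^T=O(N^{4/5})$.*

Part (a) covers prior knowledge of $\rho$ and $v$, and part (b) covers prior knowledge of $N$. The two models have the same function $F$, so both satisfy condition C if one does. If $R>2$ and $\theta'$ is close to $\theta$, both satisfy condition D. The lower bounds thus apply within the classes of theorems 2.7 and 2.8.

### 3.2. Deterministic dynamics with Poisson errors

Now remove the randomness of transmission. Let

$$
Y_t=\rho i_0+K\big(1-e^{-(a*Y)_t/K}\big),\qquad t\ge0, \tag{3.4}
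$$

and let the data be independent Poisson variables with means $\ell_t=Y_t-Y_{t-1}$. Independent Poisson errors are also used for uncertainty quantification in [16]. Passing to the limit in (3.4) shows that $Y_\infty/K\to\zeta(R)$.

Fix a geometric kernel $a$, a number $\epsilon\in(0,1)$ and an integer $L\ge1/\epsilon$. Suppose that $m^T\le N^{1-\epsilon}$. Define a second kernel by

$$
1-A'=(1-A)(1-\delta Q),\qquad Q(z)=z(1-qz)\prod_{l=1}^L(1-m^lz).
$$

Since $1-A=(1-mz)/(1-qz)$, the difference $A'-A$ is $\delta$ times a polynomial without constant term. For small $\delta>0$, all $a'_j$ are positive, $R'>1$ and $R'\ne R$. Moreover, $A'(m^{-l})=A(m^{-l})$ for $1\le l\le L$.

Identity (2.7) holds with $Z(z)=\rho i_0/((1-z)(1-A(z)))$. The increments of $Z'-Z$ have the generating function

$$
\frac{\rho i_0\,\delta Q}{(1-A)(1-\delta Q)}.
$$

For small $\delta$, this is analytic and $O(\delta)$ on $|z|\le2$. The increments are therefore $O(\delta2^{-t})$, and both $Z_t$ and $Z'_t$ equal $Wm^t+O(1)$ with the same $W$.

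Put $s_t=Wm^t/K$. We claim that, for $1\le k\le L$ and for either kernel,

$$
Y_t=Z_t+Kp_k(s_t)+O\big((t+1)s_t+Ks_t^{k+1}\big),\qquad0\le t\le T. \tag{3.5}
$$

Here $p_k$ is a polynomial with terms of degrees $2,\dots,k$ that depends only on $A_1,\dots,A_k$. For $k=1$, this follows from (2.7) with $p_1=0$.

Assume (3.5) for some $k<L$. Then $Y_t=K(s_t+p_k(s_t))+O(1+Ks_t^{k+1})$ for all integers $t\le T$. Convolution with $a$ multiplies $s_t^l$ by $A_l$. Taylor's formula gives, for $0\le t\le T$,

$$
K\chi((a*Y)_t/K)=K\sum_{l=2}^{k+1}c_ls_t^l+O(s_t+Ks_t^{k+2}),
$$

where the $c_l$ depend only on $A_1,\dots,A_k$. For $l\ge2$ we have

$$
\sum_{j=0}^tu_jKs_{t-j}^l=Ks_t^l/P_l+O(s_t).
$$

Substitution into (2.7) proves (3.5) for $k+1$.

For $k=L$, the remainder in (3.5) is $O((T+1)N^{-\epsilon})=o(1)$, and $p_L$ is the same for both kernels. Hence $\ell'_t-\ell_t=O(\delta2^{-t})+o(1)$, uniformly in $t\le T$. Also $\ell_t\ge cm^t$, by (2.7). The Hellinger bound for products of Poisson laws shows that the squared total variation distance between the two data laws is at most

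$$
\sum_{t\le T}\big(\sqrt{\ell_t}-\sqrt{\ell'_t}\big)^2=O(\delta^2)+o(1).
$$

For small $\delta$ and large $N$, the distance is below $1/2$, although $\zeta(R')\ne\zeta(R)$. This gives the last theorem.

**Theorem 3.4.** *In the model (3.4) with independent Poisson errors, let $N$, $\rho$ and $i_0$ be known. For every geometric kernel $a$ and every $\epsilon\in(0,1)$, there is a kernel $a'$, arbitrarily close to $a$ in $\ell^1$, with the following property. If $m^T\le N^{1-\epsilon}$, then no estimator of $R$ or of $Y_\infty$ has relative error tending to zero in probability under both kernels.*

## 4. Conclusions and discussion

Under conditions A–C, the early fluctuations determine the model up to the single parameter in (2.19). Together with $N$, this leaves two unknown numbers. After $n$ cases, the $k$th order effect of susceptible depletion has size $n^k/N^{k-1}$, while the noise has size $\sqrt n$. The quadratic effect becomes visible at $n=N^{2/3}$ and supplies one relation between the two numbers. The cubic effect becomes visible at $n=N^{4/5}$ and, under condition D, completes the identification. Theorem 3.3 shows that, in general, no other feature of the data can replace these two effects.

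The results are asymptotic. The kernel is learned from $O(\log N)$ days of fluctuations, so its convergence should be expected to be slow. We have not proved convergence rates or tested the estimator on data. The functional (1.6) is nonconvex, and we make no claim about the cost of minimizing it.

The proofs use homogeneous mixing, constant parameters, no same-day transmission, and a common shape for individual infectivity profiles. They also use independent reporting without delay. Interventions and correlated reporting errors change the spectrum (1.3) and need a separate analysis. It remains open which thresholds apply when superspreading is strong enough to violate condition C.

## References

[1] Baek J, Farias V F, Georgescu A, Levi R, Peng T, Sinha D, Wilde J and Zheng A 2021 The limits to learning a diffusion model, arXiv:2006.06373

[2] Barbour A D and Hall P 1984 On the rate of Poisson convergence *Math. Proc. Camb. Phil. Soc.* **95** 473–80

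[3] Barbour A D and Reinert G 2013 Approximating the epidemic curve *Electron. J. Probab.* **18** no 54

[4] Barbour A D and Utev S 2004 Approximating the Reed–Frost epidemic process *Stoch. Process. Appl.* **113** 173–97

[5] Bracher J and Held L 2021 A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts *Biometrics* **77** 1202–14

[6] Castro M, Ares S, Cuesta J A and Manrubia S 2020 The turning point and end of an expanding epidemic cannot be precisely forecast *Proc. Natl Acad. Sci. USA* **117** 26190–6

[7] Cheysson F and Lang G 2022 Spectral estimation of Hawkes processes from count data *Ann. Stat.* **50** 1722–46

[8] Diekmann O, Othmer H G, Planqué R and Bootsma M C J 2021 The discrete-time Kermack–McKendrick model: a versatile and computationally attractive framework for modeling epidemics *Proc. Natl Acad. Sci. USA* **118** e2106332118

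[9] Janson S 2018 Asymptotics of fluctuations in Crump–Mode–Jagers processes: the lattice case *Adv. Appl. Probab.* **50**(A) 141–71

[10] Kaltenbacher B 2016 Regularization based on all-at-once formulations for inverse problems *SIAM J. Numer. Anal.* **54** 2594–618

[11] Lloyd-Smith J O, Schreiber S J, Kopp P E and Getz W M 2005 Superspreading and the effect of individual variation on disease emergence *Nature* **438** 355–9

[12] Lockhart R 1982 On the non-existence of consistent estimates in Galton–Watson processes *J. Appl. Probab.* **19** 842–6

[13] Olayé J *et al* 2025 Estimation of the lifetime distribution from fluctuations in Bellman–Harris processes *J. Math. Biol.*

[14] Petrov V V 1975 *Sums of Independent Random Variables* (Berlin: Springer)

[15] Slater J J and Bebeziqi S 2025 Modelling under-reported data: pitfalls of naïve approaches and a new statistical framework for epidemic curve reconstruction, arXiv:2509.10668

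[16] Smirnova A and Bakushinsky A 2020 On iteratively regularized predictor–corrector algorithm for parameter identification *Inverse Problems* **36** 125015

[17] Smirnova A, Pidgeon B and Luo R 2022 On stable parameter estimation and short-term forecasting with quantified uncertainty with application to COVID-19 transmission *J. Inverse Ill-Posed Probl.* doi:10.1515/jiip-2021-0037

[18] Wallinga J and Lipsitch M 2007 How generation intervals shape the relationship between growth rates and reproductive numbers *Proc. R. Soc. B* **274** 599–604

[19] White L F and Pagano M 2008 A likelihood-based method for real-time estimation of the serial interval and reproductive number of an epidemic *Stat. Med.* **27** 2999–3016

[20] Xu G, Liu H, Tong L and Kailath T 1995 A least-squares approach to blind channel identification *IEEE Trans. Signal Process.* **43** 2982–93
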